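# Frequency Principle: How Long a High Frequency Has to Wait

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Frequency Principle (F-Principle) for tanh networks with all layers trained, over times far longer than any power of the width. The depth is arbitrary and fixed, the last hidden layer has width $m$, and the data distribution is arbitrary on a compact set. The target is an analytic function plus any function of frequency at least $k$. If $m\ge k^{C\log k}$, gradient descent fits the analytic part with squared error $t^{-1+o(1)}$ and leaves the other part unlearned for $\exp(c\max\{k^{2/3},k/\sqrt{\log m}\})$ steps. For one hidden layer and a band-limited low part, polynomial width suffices. The exponent is sharp: ordinary gradient descent attains it at large width, and a small hidden-layer learning rate attains it at every width $m\ge k^{C\log k}$. The proof assumes no bound on the trajectory and uses no comparison with a tangent kernel.

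## 1 Introduction

The order in which a Deep Neural Network (DNN) learns the parts of its target is a basic question about gradient descent. On experimental grounds, Xu et al. (2019) proposed the F-Principle: low frequencies come first. They traced it to the smoothness of the activation function. For one hidden tanh layer with small weights, they proved that the lower of two frequencies dominates the gradient at a given instant.

The principle itself concerns a whole trajectory, and this is where the difficulty lies. A tanh neuron responds very weakly to frequency $k$ only while its weights are much smaller than $k$. Fitting the low frequencies might enlarge the weights and bring $k$ within reach. Later theories avoid this possibility by assuming a bounded trajectory (Luo et al., 2019), or by comparing the network with a fixed kernel for a time polynomial in the width (Cao et al., 2019; Bowman and Montúfar, 2022). To certify an exponentially long delay, the second route needs an exponentially wide network.

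In this work, we rule the possibility out:

> *A tanh DNN of width $m$ fits the analytic part of its target quickly, and leaves a part of frequency $k$ unlearned for $\exp(c\max\{k^{2/3},k/\sqrt{\log m}\})$ steps.*

For example, train both layers of a one-hidden-layer network of width $k^C$ on $\sin s+\sin ks$, with inputs on the unit circle. The output comes close to $\sin s$ after a number of steps independent of $k$. It then stays there for $\exp(ck/\sqrt{\log k})$ steps.

Our contributions are the following.

1. We prove both halves of the F-Principle in a single training run, for any fixed depth, any data distribution on a compact set, and both mean squared error (MSE) and cross entropy (Theorem 1).
2. We show that the waiting time is sharp, and that wide networks learn well-separated frequencies one after another (Theorem 2).
3. For purely high-frequency targets, we prove a stretched-exponential waiting time with no condition on any width (Theorem 3).

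## 2 Frequency Principle: the setting

**Frequency.** Let $X\subset[-1,1]^d$ be compact and let $\mu$ be a probability measure on $X$, such as the empirical measure of a training set. We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ for the norm, inner product and distance of $L^2(\mu)$, and $|\cdot|$ for Euclidean norms.

Let $\Pi_k$ be the space of polynomials of degree less than $k$. A function has *frequency at least $k$* if it is orthogonal to $\Pi_k$. On the circle, with the uniform measure or an evenly spaced grid, this says that its Fourier coefficients of order less than $k$ vanish. On the sphere with the uniform measure, it says the same for spherical harmonics.

**Network.** Let $\sigma=\tanh$. A DNN with $L$ hidden layers is

$$h(x;\theta)=\sum_{j=1}^m a_j\,\sigma\big(\omega_j\cdot\zeta(x;v)\big),\qquad \zeta(x;v)=(z(x;v),1)\in\mathbb R^p,\quad p=q+1 .$$

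Here $z(x;v)\in\mathbb R^q$ is the output of the first $L-1$ tanh layers. These have parameters $v$ and fixed widths $d\le m_1\le\dots\le m_{L-1}=q$. If $L=1$, then $z=x$. The vector $\omega_j=(w_j,b_j)$ holds the weights and bias of a neuron in the last hidden layer. We write $u=(\omega_1,\dots,\omega_m,v)$ and $\theta=(a,u)$.

**Initialization.** Fix any $v^0$ whose weight matrices are injective; a Gaussian draw has this property almost surely. Draw independently $a_j^0\sim N(0,1/m)$ and $\omega_j^0\sim\gamma$, where $\gamma$ is a fixed nondegenerate centered Gaussian law.

**Training.** For a target $f$, the loss is

$$\mathcal L(\theta)=\int\big[\Phi(h)-fh\big]\,d\mu,\qquad \Phi\in C^2(\mathbb R),\quad 0\le\Phi''\le1,$$

and the prediction is $\Phi'(h)$. The choice $\Phi(s)=s^2/2$ gives MSE, and $\Phi(s)=\log(1+e^s)$ gives binary cross entropy. The iteration is

$$a^{t+1}=a^t-\frac\eta m\nabla_a\mathcal L(\theta^t),\qquad u^{t+1}=u^t-\lambda\frac\eta m\nabla_u\mathcal L(\theta^t),\qquad \lambda\in[0,1].\tag{1}$$

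Ordinary gradient descent is $\lambda=1$. The factor $1/m$ matches the size of the Hessian in the output layer. We fix $0<\eta\le\eta_0$, where $\eta_0\le 1$ is a constant specified in Appendix A.5, and write $h_t=h(\cdot;\theta^t)$.

Positive constants $c,C$ may change from line to line. They may depend on $X$, the first $L-1$ layers, $\gamma$, $\Phi$, $\eta$, and objects declared fixed. They never depend on $k$, $m$, $\mu$, $\lambda$ or $t$.

## 3 F-Principle along the training process

Define

$$\Lambda(k,m)=\max\Big\{k^{2/3},\ \frac{k}{\sqrt{\log m}}\Big\}.$$

**Theorem 1.** *Fix $\delta\in(0,1)$ and a function $g$ that is real-analytic near $X$. There are $c,C>0$ with the following property. Let $k\ge C$, $m\ge k^{C\log k}$ and $T=e^{c\Lambda(k,m)}$. With probability at least $1-\delta$, for every $\lambda\in[0,1]$ and every target*

$$f=\Phi'(g)+\varphi,\qquad \varphi\perp\Pi_k,\quad\|\varphi\|\le1,$$

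*the iterates (1) satisfy*

$$\|\Phi'(h_t)-\Phi'(g)\|^2\le \frac{Ce^{C(\log\log t)^2}}{t}\qquad(3\le t\le T),\tag{2}$$

$$\operatorname{dist}(h_t,\Pi_k)\le 1/T\qquad(0\le t\le T).\tag{3}$$

*If $L=1$ and $g$ is a polynomial, then $m\ge k^C$ suffices, and the right side of (2) improves to $C(\log t)^C/t$.*

Xu et al. (2019) measure the F-Principle by two relative errors. For MSE, with $P_k$ the orthogonal projection onto $\Pi_k$, their counterparts here are

$$e_{\rm low}=\frac{\|P_k(f-h_t)\|}{\|P_kf\|},\qquad e_{\rm high}=\frac{\|(I-P_k)(f-h_t)\|}{\|(I-P_k)f\|}.$$

When the denominators are bounded below, Theorem 1 gives $e_{\rm low}\le t^{-1/2+o(1)}$ and $e_{\rm high}=1+O(1/T)$ up to time $T$.

## 4 F-Principle in fitting spherical harmonics

We next show that $\Lambda$ is the right exponent. Let $X$ be the unit sphere in $\mathbb R^d$, $d\ge2$, with the uniform measure and the MSE loss. Take $f=Y_1+\dots+Y_r$, where $Y_i$ is any unit-norm spherical harmonic of degree $k_i$. Let $T_i$ be the first step at which $\langle h_t,Y_i\rangle\ge1/2$.

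**Theorem 2.** *Fix $r$ and $\delta\in(0,1)$. There are $c,C,C'>0$ such that each of the following holds with probability at least $1-\delta$.*

*(a) Let $k_1\ge C'$, $k_{i+1}\ge C'k_i$ and $\log m\ge C'k_r^{2/3}$. For every $\lambda\in[0,1]$ we have $T_1<\dots<T_r$ and*

$$\exp(ck_i^{2/3})\le T_i\le\exp(Ck_i^{2/3}).$$

*Moreover, there are steps $t_i$ in the same ranges with $\|h_{t_i}-(Y_1+\dots+Y_i)\|^2\le t_i^{-1/2}$.*

*(b) Let $r=1$, $k=k_1\ge C'$ and $m\ge k^{C'\log k}$. Then $T_1\ge e^{c\Lambda(k,m)}$ for every $\lambda\in[0,1]$, and $T_1\le e^{C\Lambda(k,m)}$ for all sufficiently small $\lambda\ge0$.*

Part (b) says that, at all these widths, training the hidden layers by (1) cannot improve the order of $\log T_1$ over freezing them. The obstacle is the training process, since $Y_1$ is easy to represent. Lemma 2 and (6) below, with $n=W=k$, approximate it by a superposition of neurons with weights $O(k)$ and total mass polynomial in $k$.

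## 5 F-Principle in DNNs of arbitrary widths

When the target has no low-frequency part, every condition on the widths can be dropped. Call gradient descent with step size $\tau$ *stable* if each step satisfies the usual descent inequality

$$\mathcal L(\theta^{t+1})\le\mathcal L(\theta^t)-\tfrac\tau2|\nabla\mathcal L(\theta^t)|^2.\tag{4}$$

**Theorem 3.** *Consider a tanh DNN with $L$ hidden layers of any widths. Suppose that $|a^0|$, $\|h_0\|$ and the operator norms of all initial weight matrices are at most $\kappa$. Train all parameters by stable gradient descent with $\tau\le1$ on the MSE loss, with a target $\varphi\perp\Pi_k$, $\|\varphi\|\le1$. If $k\ge C$, then*

$$\operatorname{dist}(h_t,\Pi_k)\le1/T\qquad\text{for all }t\le T=\exp\big(ck^{2/(L+2)}\big).$$

*The constants depend only on $d$, $L$ and $\kappa$.*

The initialization of Glorot and Bengio (2010), with zero biases, meets the hypothesis with probability at least $1-\delta$, for some $\kappa$ independent of the widths.

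## 6 A theoretical understanding of the delay

The usual energy estimate gives $|\theta^t-\theta^0|\lesssim\sqrt{t/m}$, which stops confining the weights after about $m$ steps. Two observations replace it.

First, the loss is convex in the output weights. Suppose that, wherever the hidden weights are, a small change of the initial output weights brings the loss within $\varepsilon$ of its local floor. Lemma 1 shows that the path length of *all* parameters then grows only logarithmically in time, for about $1/\varepsilon$ steps.

Second, this hypothesis holds with exponentially small $\varepsilon$, even though the hidden weights move by far more than $\varepsilon$. We treat the moved neurons as the nodes of a new quadrature rule in parameter space. A neuron is analytic in its parameters, so exactness on polynomials of moderate degree gives exponential accuracy. Such exactness needs only a polynomially fine net of nodes, and a small perturbation of a net is still a net.

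Together these close an induction. Near the initialization the network is almost orthogonal to $\varphi$, so the floor is the loss of $g$. That floor is always within reach of the output layer, so the path is short and the network stays near the initialization.

The exponent comes from the largest relevant weight $R$. Among $m$ Gaussian neurons this is about $\sqrt{\log m}$. Neurons much larger than $\sqrt{\log T}$ are too rare to matter before time $T$. The response at frequency $k$ is at most about $e^{-ck/R}$. Solving $\log T\asymp k/\sqrt{\min\{\log m,\log T\}}$ gives $\log T\asymp\Lambda(k,m)$.

## 7 Discussions

**Generalization.** The low-frequency bias extends beyond the training set. Take MSE, let $\mu$ be a grid of at least $2k$ evenly spaced points on the circle, and let $\nu$ be the uniform measure. Apply Proposition 1 also with $(\mu+\nu)/2$. With high probability, $h_t-g$ is then within $O(T^{-2})$ of one element of $\Pi_k$ in both norms. The two norms agree on $\Pi_k$, so (2) also holds in $L^2(\nu)$. Thus a network trained on samples of $g+\varphi$ predicts $g$ on unseen inputs, for a very long range of stopping times.

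**Scope.** The results are asymptotic in $k$ at fixed input dimension. In Theorems 1 and 2 only the last hidden layer grows; mixed targets in DNNs with all layers wide are not covered. Nor are targets with slowly decaying spectra and no gap, stochastic or adaptive optimizers, or hidden learning rates with $\lambda>1$. On an interval, $\sin kx$ has low-degree components caused by the endpoints, so it does not have frequency at least $k$ in our sense. Finally, for $\lambda=1$ we prove the matching upper bound only at the widths of Theorem 2(a).

## 8 Related work

The F-Principle, also called spectral bias, was reported by Xu et al. (2019) and Rahaman et al. (2019). One line of theory treats nonlinear training under a boundedness assumption. Luo et al. (2019) bound the high-frequency share of the change in loss for general DNNs with bounded trajectories. Zhang et al. (2023) obtain lower bounds on training time that are polynomial in the frequency, for shallow ReLU networks whose output weights are assumed bounded.

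A second line uses linear dynamics. Basri et al. (2019) and Cao et al. (2019) relate learning speed to tangent-kernel eigenvalues, and Murray et al. (2022) bound these eigenvalues for tanh. Bowman and Montúfar (2022) cover general bounded targets and networks with all layers wide, up to time $T$, at width $\tilde\Omega(T^4)$. For our more structured targets and architectures, the required width is $e^{O((\log\log T)^2)}$, or polylogarithmic in $T$ in the shallow band-limited case. Wang and Gu (2026) treat fixed linear classes. For high-degree parities, Shoshani and Shamir (2025) and Abbe et al. (2024) prove exponential lower bounds for gradient descent with injected noise.

Several of our tools have earlier sources. Wojtowytsch and E (2020) deduce slow training from slow growth of the parameters. Gupta et al. (2019) bound path lengths for convex and Polyak–Łojasiewicz objectives. Ji and Telgarsky (2019) keep weights near initialization by comparison with a reference solution, at polylogarithmic width for separable classification. Quadrature from norming sets goes back to Jetter et al. (1999) and Mhaskar et al. (2001). Lemma 2 combines the Fourier approach of Barron (1993) with the cutoff functions in Hörmander (1983, §§1.3–1.4).

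## A Proof of theorems

Throughout, $n$ is an integer larger than a suitable constant. It plays the role of the logarithm of the training horizon. Constants do not depend on $n$, or on the parameters $W,M,M_0,K$ below.

### A.1 Path length

**Lemma 1.** *Let $\mathcal L(a,u)$ be differentiable, and convex in $a$. Let $\theta^0,\dots,\theta^N$ be gradient descent iterates with step size $\tau$ that satisfy (4). Suppose there are $\mathcal L_*\in\mathbb R$, $\varepsilon,A\ge0$ and a vector $\bar a$ such that:*

- *$E_t:=\mathcal L(\theta^t)-\mathcal L_*+\varepsilon\ge0$ for all $t\le N$;*
- *for each $t<N$ there is $a^*$, depending on $t$, with $|a^*-\bar a|\le A$ and $\mathcal L(a^*,u^t)\le\mathcal L_*+\varepsilon$.*

*Let $B^2=\frac12|a^0-\bar a|^2+\tau E_0+2\tau N\varepsilon$ and $H\ge1+\log N$. Then the path length $\ell=\sum_{t<N}|\theta^{t+1}-\theta^t|$ satisfies*

$$\ell\le2HA+\sqrt{2H}\,B,\qquad \tau NE_N\le B^2+A\ell .$$

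*Proof.* Put $\Delta_t=|\theta^{t+1}-\theta^t|$ and $S=\tau\sum_{t<N}E_t$. By (4), $\Delta_t^2\le2\tau(E_t-E_{t+1})$. By convexity in $a$,

$$\tau(E_t-2\varepsilon)\le\tau\nabla_a\mathcal L(\theta^t)\cdot(a^t-a^*)\le\tfrac12\big(|a^t-\bar a|^2-|a^{t+1}-\bar a|^2+\Delta_t^2\big)+A\Delta_t .$$

Summing, and using $\sum\Delta_t^2\le2\tau E_0$, gives $S\le B^2+A\ell$. Since $E_t$ is nonincreasing, the second claim follows.

Summation by parts gives

$$\sum_{t<N}(t+1)\Delta_t^2\le2\tau\Big(\sum_{t<N}E_t-NE_N\Big)\le2S.$$

By Cauchy–Schwarz, $\ell^2\le2HS\le2H(B^2+A\ell)$. This implies the first claim. ∎

### A.2 Two classical facts

**Markov brothers' inequality.** On a cube of side $s$, a polynomial $P$ of degree at most $D$ satisfies $\sup|\partial_iP|\le(2D^2/s)\sup|P|$.

**Bernstein approximation.** Let $0<y\le1$. Let $F$ be holomorphic on $\{x\in\mathbb C^d:|\operatorname{Re}x|_\infty<3,\ |\operatorname{Im}x|<y\}$, bounded there by $K$, and real at real points. Then some real $P\in\Pi_k$ satisfies

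$$|F-P|\le CKy^{-d}e^{-cky}\quad\text{on }\{|\operatorname{Re}x|_\infty\le1,\ |\operatorname{Im}x|\le cy\},\tag{5}$$

with $c,C$ depending only on $d$. To see this, expand $F$ in tensor Chebyshev polynomials of $[-2,2]^d$. With $s=c'y$, the coefficient of index $\nu$ is at most $2^dKe^{-s|\nu|_1}$. The corresponding polynomial is at most $e^{s|\nu|_1/2}$ on the smaller set. Summing over $|\nu|_1\ge k$ gives (5).

We write $\mathcal P$ for the real polynomials on $\mathbb R^p$ of degree at most $n^2$.

### A.3 Representing the low-frequency part

Let $W,M\ge1$. Call $g$ *$(n,W,M)$-representable* if, whenever $|v-v^0|\le n^{-6}$, there is a signed measure $\alpha_v$ on $\{|\omega|\le W\}$, of total variation at most $M$, such that

$$\sup_{x\in X}\Big|g(x)-\int\sigma(\omega\cdot\zeta(x;v))\,d\alpha_v(\omega)\Big|\le e^{-3n}.$$

**Lemma 2.** *Fix an open set $U\supset X$. Let $C\log n\le W\le n$ and $1\le M_0\le e^n$. Suppose $g$ extends holomorphically to $\{\operatorname{Re}x\in U,\ |\operatorname{Im}x|<1/W\}$, is bounded there by $M_0$, and is real on $U$. Then $g$ is $(n,CW,n^CM_0)$-representable.*

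*Proof.* **Step 1: passing through the first layers.** A layer $y\mapsto\sigma(\mathbf Ay+b)$ with injective $\mathbf A$ has the left inverse

$$y'\mapsto(\mathbf A^T\mathbf A)^{-1}\mathbf A^T(\operatorname{artanh}y'-b).$$

Composing these gives a map $\Psi(z,v)$, real-analytic near $z(X;v^0)\times\{v^0\}$, with $\Psi(z(x;v),v)=x$. Its holomorphic extension is Lipschitz near that compact set.

Hence there are a fixed compact set $Z$ and a fixed bounded open set $O\supset Z$ with the following properties for all $|v-v^0|\le n^{-6}$. We have $z(X;v)\subset Z$, and $F=g\circ\Psi(\cdot,v)$ is holomorphic and bounded by $M_0$ within complex distance $c/W$ of $O$. Since $F(z(x;v))=g(x)$, it suffices to represent $F$ on $Z$.

**Step 2: plane waves.** Let $N=n^2$. Convolve the indicator of a small fixed neighborhood of $Z$ with $N$ standard mollifiers, of radii $1/(Wi)$ for $i=1,\dots,N$. The radii sum to at most $(1+2\log n)/W$, which is small. The resulting function $\chi$ therefore equals $1$ on $Z$ and is supported in $O$.

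Putting one derivative on each of the first $j$ mollifiers gives $|\partial_{\mathbf e}^j\chi|\le(CW)^jj!$ for unit vectors $\mathbf e$ and $j\le N$. Cauchy's estimate and Leibniz's rule then give $|\partial_{\mathbf e}^j(\chi F)|\le M_0(C_0Wj)^j$ for a constant $C_0$. Thus

$$|\widehat{\chi F}(\xi)|\le CM_0\big(C_0Wj/|\xi|\big)^j\qquad(0\le j\le N).$$

Put $V=eC_0W$. For $|\xi|\le VN$, the choice $j=\lfloor|\xi|/V\rfloor$ gives

$$|\widehat{\chi F}(\xi)|\le CM_0e^{-|\xi|/V}.$$

The choice $j=N$ shows that the region $|\xi|>VN$ contributes at most $CM_0(VN)^qe^{-N}\le e^{-4n}$ to the Fourier inversion formula.

**Step 3: neurons.** For $\xi\neq0$, write $\xi\cdot z=\beta s$, where

$$\beta=\frac{|\xi|}{\pi V},\qquad s=w\cdot z,\qquad w=\pi V\frac{\xi}{|\xi|}.$$

On $Z$ we have $|s|\le S$ for some $S$ with $W\le S\le CW$.

Let $\psi(s)=c\exp(-\cosh(s/2))$ be normalized to have integral one, and put $\chi_1=\mathbf 1_{[-2S,2S]}*\psi$. For $|\operatorname{Im}s|\le\pi/2$,

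$$|\psi(s)|\le c\exp\big(-\cosh(\operatorname{Re}s/2)/\sqrt2\big).$$

So the entire function $\chi_1$ is bounded by a constant in this strip, and decays rapidly along it. Moreover,

$$\sup_{[-S,S]}|1-\chi_1|+\int_{|b|>3S}|\chi_1(b\pm i\pi/2)|\,db\le CS\exp(-ce^{S/2})\le e^{-n^2}.$$

Let $G(s)=e^{i\beta s}\chi_1(s)$. Integrate $G(s')\coth(s'-s)$ around the strip. Its only pole is $s'=s$, and $\coth(y\pm i\pi/2)=\tanh y$. Hence, for real $s$,

$$G(s)=\frac1{2\pi i}\int_{\mathbb R}\big[G(b-i\pi/2)-G(b+i\pi/2)\big]\,\sigma(b-s)\,db .$$

Keep only $|b|\le3S$, and note that $e^{\pi\beta/2}=e^{|\xi|/(2V)}$. This expresses $e^{i\xi\cdot z}$ on $Z$ through neurons with $|\omega|\le CW$. The total mass is at most $CWe^{|\xi|/(2V)}$, and the error is at most $Ce^{|\xi|/(2V)}e^{-n^2}$.

Insert this into the inversion formula on $|\xi|\le VN$ and take real parts. The total mass is at most $CM_0W^{q+1}$. The error is at most $e^{-4n}+CM_0W^qe^{-n^2}\le e^{-3n}$. ∎

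On the sphere we use Lemma 2 with $U=\{1/2<|x|<2\}$. Let $g$ be a polynomial of degree at most $K$, $K\ge1$, with $\|g\|\le\sqrt r$ for the uniform measure. The addition theorem for spherical harmonics gives $\sup_X|g|\le CK^d$. Extend $g$ by $g(x/\sqrt{x\cdot x})$.

If $\operatorname{Re}x\in U$ and $|\operatorname{Im}x|<1/W$, then $x/\sqrt{x\cdot x}=\mathbf e_1\cos(iy)+\mathbf e_2\sin(iy)$, with $\mathbf e_1,\mathbf e_2$ real orthonormal and $|y|\le C/W$. On the great circle through $\mathbf e_1,\mathbf e_2$, the function $g$ is a trigonometric polynomial of degree at most $K$. Its value at $iy$ is therefore at most $e^{K|y|}\sup_X|g|$ in modulus. So we may take

$$M_0=CK^de^{CK/W}.\tag{6}$$

**Lemma 3.** *If $L=1$, a fixed polynomial $g$ is $(n,\sqrt p,n^C)$-representable.*

*Proof.* Choose $b_0\in(0,1)$ at which neither $\sigma$ nor any of its derivatives vanishes; only countably many points are excluded. Then

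$$x^\nu=\frac{\partial_w^\nu\sigma(w\cdot x+b_0)|_{w=0}}{\sigma^{(|\nu|_1)}(b_0)}.$$

Hence $g(x)=\mathcal D[\omega\mapsto\sigma(\omega\cdot\zeta(x))]$, where $\mathcal D$ is a fixed linear combination of derivatives at $(0,b_0)$.

The Markov brothers' inequality gives $|\mathcal DP|\le n^C\sup_{[-1,1]^p}|P|$ on $\mathcal P$. By the Hahn–Banach and Riesz theorems, $\mathcal D$ agrees on $\mathcal P$ with a measure $\alpha$ on $[-1,1]^p$ of total variation at most $n^C$.

By (5), after rescaling, $\sigma$ is within $Ce^{-cn^2}$ of a polynomial of degree at most $n^2$ on a fixed complex neighborhood of $[-p,p]$. So $\mathcal D$ and $\alpha$, applied to $\sigma(\omega\cdot\zeta(x))$, differ by at most $n^Ce^{-cn^2}\le e^{-3n}$. ∎

### A.4 The network near its initialization

Define the convex set

$$\mathcal B_n=\Big\{\theta:\ |a-a^0|\le e^n/\sqrt m,\quad|u-u^0|\le\min\{n^{-6},e^n/\sqrt m\}\Big\}.$$

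**Proposition 1.** *There are constants $C_1,C_2\ge10$ with the following property. Let $g$ be $(n,W,M)$-representable, and suppose*

$$n^{C_1}e^{C_1W^2}\le m,\qquad Q:=M^2n^{C_1}e^{C_1W^2}\le e^n.$$

*With probability at least $1-n^{-2}$, we have $\|h_0\|\le n^2$, and every $\theta=(a,u)\in\mathcal B_n$ satisfies:*

*(i) there is $a^*$ with $|a^*-a^0|^2\le Q/m$ and $\|h(\cdot;a^*,u)-g\|\le e^{-2n}$;*

*(ii) $\operatorname{dist}(h(\cdot;\theta),\Pi_k)\le e^{-2n}$ whenever*

$$k\ge C_2\,n\sqrt{\min\{n,\log m\}}.\tag{7}$$

*Proof.* Let $R=C\sqrt{\min\{n,\log m\}}$, with $C\ge1$ so large that

$$\int_{|\omega|>R}(1+|\omega|)^2d\gamma\le e^{-40\min\{n,\log m\}}.\tag{8}$$

The hypotheses give $W\le R$.

Uniformly in $|v-v^0|\le1$, the map $\zeta(\cdot;v)$ and its derivative are holomorphic and bounded on a fixed complex neighborhood of $[-3,3]^d$. Apply (5) to $s\mapsto\sigma(CRs)$ with degree $n^2$, and use Cauchy's estimate. Since $n^2/R\ge cn^{3/2}$, we obtain a real polynomial $\tilde\sigma$ of degree at most $n^2$ such that

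$$|\sigma-\tilde\sigma|+|\sigma'-\tilde\sigma'|\le e^{-20n},\qquad|\tilde\sigma|\le2\tag{9}$$

at all points $\omega\cdot\zeta(x;v)$ with $|\omega|\le R+1$, $|\operatorname{Re}x|_\infty<3$ and $|\operatorname{Im}x|<c/R$.

**Step 1: the random event.** Tile $\mathbb R^p$ by cubes of side $1/n$, called cells. A cell $I$ that meets $\{|\omega|\le R\}$ is *full* if $m\gamma(I)\ge n^{5p+1}$, and *sparse* otherwise. There are at most $n^{2p}$ such cells. On each of them the density of $\gamma$ varies by a factor of at most $2$. Divide each full cell into $n^{5p}$ subcubes of side $n^{-6}$.

Let $J$ and $J'$ index the neurons whose initial point $\omega_j^0$ lies in a full or a sparse cell, respectively. Define

$$\tilde h(x;\theta)=\sum_{j\in J\cup J'}a_j\tilde\sigma(\omega_j\cdot\zeta(x;v)).$$

Put $\varepsilon_j=e^{-20n}$ for $j\in J\cup J'$, and $\varepsilon_j=1$ otherwise. With probability at least $1-n^{-2}$, all of the following hold.

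- **(E1)** Each full cell $I$ contains at most $2m\gamma(I)$ initial points. Each of its subcubes contains at least $m\gamma(I)n^{-5p}/4$.
- **(E2)** Each full or sparse cell satisfies $\sum_{\omega_j^0\in I}(a_j^0)^2\le n^C\gamma(I)$. Also $|J'|\le n^C$, $|a^0|\le n^2$ and $\|h_0\|\le n^2$.
- **(E3)** The orthogonal projection of $(a_j^0)_{j\in J}$ onto $\{(P(\omega_j^0))_{j\in J}:P\in\mathcal P\}$ has squared norm at most $n^C/m$.
- **(E4)** $\sum_j\varepsilon_j^2(1+|\omega_j^0|)^2\le me^{-20n}$ and $\|(h-\tilde h)(\cdot;\theta^0)\|\le e^{-9n}$.

Indeed, (E1) follows from Chernoff's bound, since each subcube has expected count at least $n/2$. Events (E2) and (E3) follow from first moments and a union bound. For (E3), condition on the $\omega_j^0$ and use $\dim\mathcal P\le(n^2+1)^p$.

The first part of (E4) follows from (8) by a first moment bound when $\log m\ge n$. When $\log m<n$, (8) shows that all neurons lie in $J\cup J'$ except with probability $m^{-39}$, and we apply the first moment bound to the sum over $J\cup J'$. For the second part, given the $\omega_j^0$, the expected squared norm is at most $m^{-1}\sum_j\varepsilon_j^2\le e^{-20n}$.

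We note that (E2) implies $\sum_{J'}(a_j^0)^2\le n^C/m$ and $\sum_{J'}|a_j^0|\le n^C$.

**Step 2: truncation.** On $\mathcal B_n$ we have $|a|\le2e^n$. By (9), Cauchy–Schwarz and (E4), for $x\in X$,

$$|\nabla_\theta(h-\tilde h)|\le C(1+|a|)\Big(\sum_j\varepsilon_j^2(1+|\omega_j^0|)^2\Big)^{1/2}\le C\sqrt m\,e^{-9n}.$$

Since $|\theta-\theta^0|\le2e^n/\sqrt m$, it follows that

$$\|(h-\tilde h)(\cdot;\theta)\|\le e^{-7n}\qquad\text{on }\mathcal B_n.\tag{10}$$

**Step 3: two inequalities for the moved neurons.** Let $I^+$ be the closed cell $I$ enlarged by $n^{-6}$ on every side. For $P\in\mathcal P$, put

$$P_I=\sup_{I^+}|P|,\qquad\|P\|_*^2=\sum_{I\text{ full}}\gamma(I)P_I^2.$$

On $I^+$, the Markov brothers' inequality gives $|\partial_iP|\le2n^5P_I$. We claim that, throughout $\mathcal B_n$,

$$\|P\|_*^2\le\frac{16n^{5p}}m\sum_{j\in J}P(\omega_j)^2,\tag{11}$$

$$\Big|\sum_{j\in J}a_j^0P(\omega_j)\Big|\le n^C\|P\|_* .\tag{12}$$

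For (11), take a point of $I^+$ at which $|P|=P_I$, and a subcube of $I$ nearest to it. Every neuron that started in this subcube now lies in $I^+$, within $3n^{-6}$ of that point in each coordinate. It therefore satisfies $|P(\omega_j)|\ge(1-6p/n)P_I\ge P_I/2$. Use the count in (E1) and sum over $I$.

For (12), first evaluate at the initial points. By (E3) and (E1),

$$\Big|\sum_Ja_j^0P(\omega_j^0)\Big|\le(n^C/m)^{1/2}(2m)^{1/2}\|P\|_*.$$

By Cauchy–Schwarz and (E2), moving the points changes this sum by at most

$$Cn^5|u-u^0|\Big(\sum_{I\text{ full}}P_I^2\sum_{\omega_j^0\in I}(a_j^0)^2\Big)^{1/2}\le n^C\|P\|_*.$$

**Step 4: proof of (i).** Every cell meeting $\{|\omega|\le W\}$ has $\gamma(I)\ge cn^{-p}e^{-CW^2}$. All these cells are therefore full if $C_1$ is large, and

$$\Big|\int P\,d\alpha_v\Big|\le Mn^Ce^{CW^2}\|P\|_*.$$

Together with (11) and (12), this gives, for all $P\in\mathcal P$,

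$$\Big|\int P\,d\alpha_v-\sum_Ja_j^0P(\omega_j)\Big|\le\frac{Mn^Ce^{CW^2}}{\sqrt m}\Big(\sum_JP(\omega_j)^2\Big)^{1/2}.$$

The expression inside the absolute value is thus a bounded linear functional of the vector $(P(\omega_j))_{j\in J}$. It equals $\sum_J\tilde a_jP(\omega_j)$ for some $\tilde a$ with $|\tilde a|\le Mn^Ce^{CW^2}/\sqrt m$.

Set $a_j^*=a_j^0+\tilde a_j$ on $J$, $a_j^*=0$ on $J'$, and $a_j^*=a_j^0$ elsewhere. None of the constants $C$ so far depends on $C_1$. So $|a^*-a^0|^2\le Q/m$ for large $C_1$, and in particular $(a^*,u)\in\mathcal B_n$.

Taking $P(\omega)=\tilde\sigma(\omega\cdot\zeta(x;v))$ gives the exact identity

$$\tilde h(x;a^*,u)=\int\tilde\sigma(\omega\cdot\zeta(x;v))\,d\alpha_v(\omega).$$

By (9), (10) and representability,

$$\|h(\cdot;a^*,u)-g\|\le e^{-7n}+Me^{-20n}+e^{-3n}\le e^{-2n}.$$

**Step 5: proof of (ii).** Let $x$ be complex as in (9). Apply (12) to the real and imaginary parts of $\omega\mapsto\tilde\sigma(\omega\cdot\zeta(x;v))$, whose $*$-norms are at most $2$. We also have $\sum_{J'}|a_j^0|\le n^C$ and $\sum_j|a_j-a_j^0|\le e^n$. Hence $|\tilde h(x;\theta)|\le3e^n$.

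By (5) with $y=c/R$, the function $\tilde h$ is within $Ce^nR^de^{-ck/R}$ of $\Pi_k$, uniformly on $X$. Under (7) with $C_2$ large, this is at most $e^{-3n}$. Adding (10) proves (ii). ∎

### A.5 The trajectory

**Proposition 2.** *Assume the hypotheses of Proposition 1, condition (7), and $m\ge n^{16}Q$. With probability at least $1-2n^{-2}$, the following holds for all $\lambda\in[0,1]$ and all $f=\Phi'(g)+\varphi$ with $\varphi\perp\Pi_k$ and $\|\varphi\|\le M$. For $1\le t\le e^n$, we have $\theta^t\in\mathcal B_n$ and*

$$\|\Phi'(h_t)-\Phi'(g)\|^2\le\frac{20nQ}{\eta t}.$$

*Moreover, $\operatorname{dist}(h_t,\Pi_k)\le e^{-2n}$ for $0\le t\le e^n$.*

*Proof.* **Step 1: smoothness.** By Chebyshev's inequality, except with probability $C/m\le n^{-2}$, we have $|a^0|\le C$ and $\sum_j(1+|\omega_j^0|)^4\le Cm$. We work on this event and on that of Proposition 1.

For $x\in X$ and $|\theta-\theta^0|\le1$, differentiation and Cauchy–Schwarz give

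$$|h|+|\nabla_\theta h|+\|\nabla^2_\theta h\|_{\rm op}\le C(1+|a|)\Big(\sum_j(1+|\omega_j|)^4\Big)^{1/2}\le C\sqrt m .$$

Representability gives $|g|\le M+1$ on $X$, so $\|f\|\le CM\le C\sqrt m$. The Hessian

$$\nabla^2\mathcal L=\int\big[\Phi''(h)\nabla h\nabla h^T+(\Phi'(h)-f)\nabla^2h\big]d\mu$$

therefore has norm at most $C_3m$ on this ball, with $C_3$ independent of $g$ and $\eta$. We set $\eta_0=\min\{1,1/C_3\}$ and $\tau=\eta/m$.

The substitution $u=u^0+\sqrt\lambda\,u'$, with $u'$ starting at $0$, turns (1) into ordinary gradient descent in $(a,u')$. This affine map is $1$-Lipschitz. It preserves the derivative bounds, and it maps a ball around the initial point into the ball of the same radius. The argument below thus applies to every $\lambda$, and we write it for $\lambda=1$.

**Step 2: the floor.** Let $\mathcal L_*=\int[\Phi(g)-fg]\,d\mu$ and $\varepsilon=e^{-n}$. Then

$$\mathcal L(\theta)-\mathcal L_*=D(h)-\langle\varphi,h-g\rangle,\qquad D(h)=\int\big[\Phi(h)-\Phi(g)-\Phi'(g)(h-g)\big]d\mu .$$

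Since $0\le\Phi''\le1$,

$$\tfrac12\|\Phi'(h)-\Phi'(g)\|^2\le D(h)\le\tfrac12\|h-g\|^2.$$

Parts (i) and (ii) of Proposition 1 together give $\operatorname{dist}(g,\Pi_k)\le2e^{-2n}$. As $M\le e^{n/2}$, on $\mathcal B_n$ we have

$$|\langle\varphi,h-g\rangle|\le3Me^{-2n}\le\varepsilon/2.$$

Consequently, for $\theta\in\mathcal B_n$ and the vector $a^*$ of Proposition 1(i),

$$\mathcal L(\theta)-\mathcal L_*+\varepsilon\ge D(h)\ge0,\qquad\mathcal L(a^*,u)\le\mathcal L_*+\varepsilon.\tag{13}$$

**Step 3: induction.** In Lemma 1 take $\bar a=a^0$, $A=\sqrt{Q/m}$ and $H=n+1$. The ball of radius $9HA$ around $\theta^0$ lies in $\mathcal B_n$, because $Q\le\min\{e^n,mn^{-16}\}$. Since $\|h_0-g\|\le n^2+M+1$, we have $E_0+2\le Q$. Thus $B\le A$ for every $N\le e^n$. Likewise,

$$\tau|\nabla\mathcal L(\theta^0)|\le C(n^2+M)/\sqrt m\le A.$$

Let $1\le N\le e^n$, and suppose that the path up to $\theta^{N-1}$ has length at most $4HA$. By the Hessian bound, the next step has length at most $A+|\theta^{N-1}-\theta^0|\le5HA$. So $\theta^0,\dots,\theta^N$ all lie in the ball of radius $9HA$. There the Hessian bound gives (4), and (13) supplies the other hypotheses of Lemma 1.

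The lemma bounds the path up to $\theta^N$ by $2HA+\sqrt{2H}A\le4HA$, which closes the induction. It also gives $\tau NE_N\le5HA^2$. By (13),

$$\|\Phi'(h_N)-\Phi'(g)\|^2\le2E_N\le\frac{10HQ}{\eta N}\le\frac{20nQ}{\eta N}.$$

The last assertion is Proposition 1(ii). ∎

### A.6 Proof of Theorem 1

The function $g$ is holomorphic and bounded on a fixed complex neighborhood of $X$. By Lemma 2 it is $(n,C\log n,n^C)$-representable for all large $n$. The corresponding $Q$ satisfies $Q\le e^{C\log^2n}\le e^n$.

Let $n_1=\lceil c\Lambda(k,m)\rceil$. For small $c$ and large $k$, we have $n_1\le k$, and (7) holds for all $n\le n_1$. The assumption $m\ge k^{C\log k}$ gives $m\ge n^{16}Q$ for these $n$.

Choose a large constant $n_0$ with $\sum_{n\ge n_0}2n^{-2}\le\delta$, and take $k$ large enough that $n_1\ge n_0$. With probability at least $1-\delta$, Proposition 2 holds for all $n_0\le n\le n_1$ at once. The choice $n=n_1$ gives (3). The choice $n=\max\{n_0,\lceil\log t\rceil\}$ gives (2).

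If $L=1$ and $g$ is a polynomial, use Lemma 3 instead. Then $Q\le n^C$, and the same argument gives both improvements. ∎

### A.7 Proof of Theorem 2

Let $g$ be a polynomial of degree at most $K$ with $\|g\|\le\sqrt r$, and let $C\log(nK)\le W\le n$. By Lemma 2 and (6), $g$ is representable with weights of size $CW$ and

$$Q\le\exp\big(C_4(W^2+K/W)\big),\tag{14}$$

provided the right side is at most $e^n$. The representation has $M\ge n\ge\sqrt r$, so the bound on $\|\varphi\|$ in Proposition 2 holds below.

**(a), upper bound.** Take

$$g=Y_1+\dots+Y_i,\qquad W=k_i^{1/3},\qquad n=\lceil8C_4k_i^{2/3}\rceil.$$

Then $Q\le e^{n/4}$. The remainder $f-g$ has frequency at least $k_{i+1}$. For $i=r$ it vanishes, and any $k$ may be used. If $C'$ is large, then (7) holds with $k=k_{i+1}$, and $m\ge n^{16}Q$.

At $t_i=\lfloor e^n\rfloor$, Proposition 2 gives $\|h_{t_i}-g\|^2\le t_i^{-1/2}$, so $T_i\le t_i$. For $i<r$ it also gives $|\langle h_t,Y_{i+1}\rangle|\le e^{-2n}$ for all $t\le t_i$. Hence $t_i<T_{i+1}$.

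**(a), lower bound.** Take $g=Y_1+\dots+Y_{i-1}$ and $K=k_{i-1}$, with $g=0$ and $K=1$ when $i=1$. Take $n=\lceil c_1k_i^{2/3}\rceil$, with $c_1$ so small that (7) holds for $k=k_i$. Take $W=c_2k_i^{1/3}$, with $2C_4c_2^2\le c_1$.

If $C'\ge c_2^{-3}$, then (14) gives $Q\le e^n$. Also $m\ge n^{16}Q$ for large $C'$. Proposition 2 gives $|\langle h_t,Y_i\rangle|\le e^{-2n}$ for $t\le e^n$, so $T_i>e^n$.

These $2r$ applications of Proposition 2 fail with total probability at most $\delta$ when $C'$ is large.

**(b).** The lower bound is Theorem 1 with $g=0$ and failure probability $\delta/2$. For the upper bound take

$$g=Y_1,\qquad W=\min\{k^{1/3},c_3\sqrt{\log m}\},\qquad n=\lceil C\Lambda(k,m)\rceil.$$

Choose $c_3$ small, then $C$ large, then $C'$ large. Since $\log m\ge C'\log^2k$, we have $W\ge C\log(nk)$, and the width condition of Proposition 1 holds. By (14), $Q\le e^{n/2}$. With probability at least $1-\delta/2$, Proposition 1(i) supplies a vector $a^*$ for $u=u^0$.

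For $\lambda=0$, the iteration is gradient descent on a convex quadratic whose Hessian has norm at most $m$. The standard bound for smooth convex objectives, $\mathcal L(a^t)\le\mathcal L(a^*)+|a^*-a^0|^2/(2\tau t)$, gives

$$\|h_t-Y_1\|^2\le e^{-4n}+\frac Q{\eta t}.$$

At $t=\lfloor e^n\rfloor$ this is strictly less than $1/4$, so $T_1\le e^n$. For this fixed $t$, the iterate depends continuously on $\lambda$. The strict inequality therefore persists for small $\lambda>0$. ∎

### A.8 Proof of Theorem 3

Let $n=\lceil ck^{2/(L+2)}\rceil$ and $\rho=C_5\sqrt n\ge\max\{\kappa,1\}$. Within distance $\rho$ of $\theta^0$, the vector $a$ and every weight matrix have norm at most $2\rho$.

On the strip $|\operatorname{Im}s|\le\pi/4$ we have $|\sigma'|\le2$. Let $|\operatorname{Im}x|<(4\rho)^{-L}$. Induction over the layers shows that all pre-activations stay in this strip, and that the output of layer $l$ is $(4\rho)^l$-Lipschitz in $x$. Thus $h$ is holomorphic and $(4\rho)^{L+1}$-Lipschitz on this set. Applying (5) to $h-h(0)$ gives

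$$\operatorname{dist}(h,\Pi_k)\le C\rho^C\exp(-c'k/\rho^L)\le e^{-n}=:\varepsilon,\tag{15}$$

provided $c$ is small in terms of $C_5$.

The loss is $\mathcal L=\frac12\|h\|^2-\langle\varphi,h\rangle$. It is at least $-\varepsilon$ on the ball of radius $\rho$, and it vanishes when $a=0$. While the iterates stay in this ball, Lemma 1 therefore applies with $\mathcal L_*=0$, $\bar a=a^*=0$ and $A=0$. For $N\le e^n$ we have $B\le C$, so the path has length at most $C\sqrt n$.

Since $\mathcal L\ge-1/2$ everywhere, (4) also bounds every single step by $C$. Neither of these two constants depends on $C_5$. For $C_5$ large, induction on $N$ keeps all iterates up to time $e^n$ in the ball. Then (15) proves the theorem. ∎
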